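# LIMITS OF THE ADAPTIVE LASSO WITH RIDGE WEIGHTS

Claude

*Autonomous unpublished manuscript*

### A sharp exponent over all wide designs in the noiseless, ridgeless limit, and a selection law for Gaussian designs

## ABSTRACT

The adaptive LASSO penalizes each coefficient by the reciprocal of the absolute value of a pilot estimate. Ridge regression is a common pilot when the $p$ predictors are collinear or outnumber the $N$ observations. We study how many nonzero coefficients, $s$, can then be recovered.

The first result covers every design matrix with $p\ge16N\log N$. Suppose that there is no noise, the pilot is the ridgeless (minimum-norm) estimator, and the coefficients have a random support and independent normal values. If $N^{4/5}(\log p)^5\le s\le N$, then with probability tending to one no tuning parameter gives the true signs, and the solution path does not converge to the truth. For convergence of the path the exponent $4/5$ is sharp: we construct designs on which it holds for $s\le N^{4/5}/\log p$. The plain LASSO, in contrast, handles $s$ of order $N/\log p$ on Gaussian designs.

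The second result covers standard Gaussian designs, and allows noise and a data-driven ridge parameter. Under conditions on sparsity, signal strength and pilot accuracy, we characterize when the path contains the true model. Without noise, and with $p\ge2N$, $s\to\infty$ and $s\log^2p=o(N)$, the worst-case probability of this event is $2\Phi(-s\log p/\sqrt N)+o(1)$. The required sample size is therefore of order $s^2\log^2p$, and there is no sharp threshold.

## CHAPTER 1 INTRODUCTION

### 1.1 Motivation

Zou (2006) introduced the adaptive LASSO and proved its oracle properties for fixed $p$. For $p>N$ he suggested a ridge pilot and left its theory open. Pan (2016, Section 2.4) proposed a two-stage procedure with ridge weights, and found in simulations with $p<N$ that it improves on the LASSO and on least squares weights. Ridge weights are also in common use for $p>N$ (Ballout *et al.*, 2020).

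The existing theory mainly gives sufficient conditions. Huang *et al.* (2008) treated marginal regression pilots under partial orthogonality. Zhang *et al.* (2008) treated ridge pilots under an identifiability condition. Van de Geer *et al.* (2011) analyzed a LASSO pilot. When $p>N$, ridge regression estimates the projection of the coefficient vector on the row space of the design (Shao and Deng, 2012), and this projection can still separate strong signals from weak ones (Wang *et al.*, 2015). On the negative side, Ghosh *et al.* (2026) showed that a relevant variable with a very small pilot estimate is dropped over a range of tuning parameters.

For the plain LASSO the picture is sharper. On standard Gaussian designs the threshold for sign recovery is $N=2s\log(p-s)$ (Wainwright, 2009), and comparable sparsity is attainable for random supports on incoherent designs (Candès and Plan, 2009). It is natural to ask whether ridge weights keep this performance, at least on well-chosen designs.

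### 1.2 Objectives

Our first objective is a limit that holds whatever the correlation among the predictors. For $p\ge16N\log N$, noiseless data, a ridgeless pilot and random normal coefficients, Theorems 1 and 2 show that the best design supports a sparsity of $N^{4/5}$, up to powers of $\log p$. No incoherence or eigenvalue condition can remove this polynomial loss. The cause is that the contributions of different true variables to the pilot can cancel. We prove that damaging cancellations occur on every such design.

Our second objective is a counterpart of Wainwright's threshold. Theorem 3 gives the probability of correct selection on standard Gaussian designs in terms of the angle between the pilot and the truth. In the noiseless case the critical sparsities are as follows.

| Design | Pilot | Coefficients | Critical $s$ |
|---|---|---|---|
| Gaussian, $p\ge 2N$ | ridge | worst case | $N^{1/2}/\log p$ |
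| Gaussian, $p/N\to\infty$ | ridge | normal | $(N/\log p)^{2/3}$ |
| best possible, $16N\log N\le p\le N^{6/5}$, $N$ dividing $p$ | ridgeless | normal, random support | $N^{4/5}$, up to logarithms |

The first two rows refer to sign recovery somewhere on the path, and the third to convergence of the path. We know of no earlier design-free limit or exact selection law for these weights. The use of dual certificates is standard (Fuchs, 2004; Wainwright, 2009).

### 1.3 Outline

Chapter 2 fixes the notation. Chapter 3 treats arbitrary designs and Chapter 4 treats Gaussian designs. Chapter 5 discusses the scope of the results.

## CHAPTER 2 MODEL SETTING AND NOTATIONS

### 2.1 Adaptive Penalty with Ridge Weights

Consider $y=X\beta+\sigma\epsilon$, where $X$ is $N\times p$ with columns $X_m$, and $\epsilon\sim\mathrm N(0,I_N)$ is independent of $(X,\beta)$. Let $S$ be the support of $\beta$, $\beta_{\min}=\min_{j\in S}|\beta_j|$ and $L=\log p$. Limits are taken as $N\to\infty$.

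The ridge pilot is $\tilde\beta=X^T(XX^T+\kappa I)^{-1}y$. At $\kappa=0$ it is the ridgeless pilot $X^+y$, where $X^+$ is the Moore–Penrose inverse. The adaptive LASSO minimizes

$$\tfrac12\|y-Xb\|^2+\lambda F(b),\qquad F(b)=\sum_{j=1}^p\frac{|b_j|}{|\tilde\beta_j|},\tag{2.1}$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. Rescaling the pilot only rescales $\lambda$, so $\kappa=\infty$ stands for $\tilde\beta=X^Ty$.

We use two notions of success.

- $\mathcal R$ is the event that, for some $\lambda>0$, a minimizer of (2.1) has the same sign vector as $\beta$. Every tuning rule, including BIC and cross-validation, recovers the signs with probability at most $P(\mathcal R)$.
- When $\sigma=0$, $\mathcal B$ is the event that $\beta$ minimizes $F$ over $\{b:Xb=y\}$. It contains the event that the path converges to $\beta$ as $\lambda\downarrow0$. If $\beta$ is the unique minimizer, the path does converge to $\beta$.

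On $\mathcal R$, the optimality conditions give a vector $u$ in the row space of $X$, namely $X^T$ times the residual divided by $\lambda$, with

$$u_j=\operatorname{sgn}(\beta_j)/|\tilde\beta_j|\quad(j\in S),\qquad |u_m\tilde\beta_m|\le1\quad(\text{all }m).\tag{2.2}$$

Then $F(b)\ge\langle u,b\rangle=\langle u,\beta\rangle=F(\beta)$ whenever $Xb=X\beta$. Hence $\mathcal R\subset\mathcal B$ when $\sigma=0$.

### 2.2 Standard Results

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$.

**(F1)** The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** If $Y_j$ are independent positive semidefinite $n\times n$ matrices of norm at most $b$, then $\mathrm E\|\sum Y_j\|\le(e-1)\|\sum \mathrm EY_j\|+b\log n$ (Tropp, 2015, Theorem 5.1.1).

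**(F3)** The first $k\le n-4$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ are within total variation $2(k+3)/(n-k-3)$ of $\mathrm N(0,I_k)$ (Diaconis and Freedman, 1987).

**(F4)** $\mathrm E\exp(-\theta Z^{-2})=\exp(-\sqrt{2\theta})$. Hence a sum of $n$ independent copies of $Z^{-2}$ is distributed as $n^2Z^{-2}$.

**(F5)** Two events that are increasing in a family of independent variables are positively correlated (Harris, 1960).

## CHAPTER 3 THEORETICAL PROPERTIES FOR ARBITRARY DESIGNS

In this chapter $X$ is deterministic and $\beta_j=\delta_j\xi_j$. Here $\delta_j\sim\mathrm{Bernoulli}(q)$ with $q=s/p$, $\xi_j\sim\mathrm N(0,1)$, and all are independent. Unless stated otherwise, $\sigma=\kappa=0$. The pilot is then

$$g=H\beta,\qquad H=X^+X,$$

which is the best linear estimator of $\beta$ in mean square. The matrix $H$ is an orthogonal projection. Its diagonal entries $h_j=H_{jj}$, the leverages, satisfy $\sum_iH_{ij}^2=h_j$ and $\sum_jh_j\le N$.

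### 3.1 A Barrier on Every Design

**Theorem 1.** *(Design-free barrier). Let $\sigma=\kappa=0$, $p\ge16N\log N$ and $N^{4/5}L^5\le s\le N$. Then $\sup_XP(\mathcal B)\to0$, and hence $\sup_XP(\mathcal R)\to0$, where the supremum is over all real $N\times p$ matrices.*

The exponent arises as follows. On any design, the interactions among the true variables are at least as strong as those of about $s^2/N$ highly correlated pairs. Each such pair produces a fatal cancellation with probability about $\sqrt s/N$. The product is $s^{5/2}/N^2$.

**Proof of Theorem 1:**

On $\mathcal B$ we have $F(\beta)\le F(g)\le p$, so $g_j\ne0$ for $j\in S$. For $z$ supported on $S$, the vector $\beta-tz+tHz$ is feasible. Comparing it with $\beta$ as $t\downarrow0$ gives

$$\sum_{i\in S}\frac{z_i\operatorname{sgn}(\beta_i)}{|g_i|}\le\sum_{m=1}^p\frac{|(Hz)_m|}{|g_m|}.\tag{3.1}$$

Let $\mathcal V\supset\mathcal B$ be the event that $g_j\neq0$ on $S$ and (3.1) holds for all such $z$. Fix $\eta\in(0,1)$. We show that $P(\mathcal V)\le23\eta+o(1)$ uniformly in $X$. The symbol $\lesssim$ hides constants that depend only on $\eta$.

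**Step 1. A class of comparable leverages.** Suppose first that $J=\{j:h_j\le\eta^2q\}$ has at least $p/2$ elements. For $j\in J$,

$$\mathrm E(g_j^2\mid j\in S)\le h_j^2+qh_j\le2\eta^2q^2,$$

so $\mathrm E\sum_{S\cap J}|g_j|\le\sqrt2\,\eta s^2/p$. Taking $z=\beta$ in (3.1) gives $\sum_S|\beta_j|/|g_j|\le p$. By the Cauchy–Schwarz inequality, on $\mathcal V$,

$$\Big(\sum_{S\cap J}|\beta_j|^{1/2}\Big)^2\le p\sum_{S\cap J}|g_j|.$$

The left side exceeds $s^2/16$ with probability tending to one. Markov's inequality gives $P(\mathcal V)\le23\eta+o(1)$.

Otherwise at least $p/4$ leverages lie in $(\eta^2q,\,4N/p]$. Since $s\ge N^{4/5}$, this interval is covered by at most $\frac12\log N$ dyadic intervals for large $N$. So there are a number $h$ and a set $\mathcal C$ with

$$h\le h_j\le2h\quad(j\in\mathcal C),\qquad\eta^2q\le h\le4N/p,\qquad|\mathcal C|\ge\frac p{2\log N}\ge8N.$$

The matrix $H_{\mathcal{CC}}$ is positive semidefinite of rank at most $N$. As in Welch (1974), its squared Frobenius norm is at least $(|\mathcal C|h)^2/N$. The diagonal contributes at most $4h^2|\mathcal C|$, so

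$$\mu:=q^2\sum_{i\ne j\in\mathcal C}H_{ij}^2\ \ge\ \frac{s^2h^2}{8NL^2}.\tag{3.2}$$

**Step 2. Good indices.** Put $I=S\cap\mathcal C$ and $a_m=(H_{im})_{i\in S}\in\mathbb R^S$. Then $g_m=\langle a_m,\xi\rangle$, and $(Hz)_m=\langle a_m,z\rangle$ for $z\in\mathbb R^S$. For $j\in I$, let $o_j$ be $a_j$ with all coordinates outside $I\setminus\{j\}$ set to zero, and let $R_j=\|o_j\|$. We call $R_j^2$ the *mass* of $j$.

The total mass $\sum_IR_j^2$ has mean $\mu$. Since $|H_{ij}|\le2h$ on $\mathcal C$, its variance is at most

$$2q^2\sum_{i\ne j\in\mathcal C}H_{ij}^4+4q^3\sum_{j\in\mathcal C}\Big(\sum_{i\in\mathcal C\setminus j}H_{ij}^2\Big)^2\lesssim h^2\mu.$$

By (3.2), the total mass is $(1+o_p(1))\mu$.

Write $H_{ij}=\langle v_i,v_j\rangle$ with $v_j\in\mathbb R^N$ and $\|\sum_jv_jv_j^T\|\le1$. Applying (F2) to $\sum_{\mathcal C}\delta_jv_jv_j^T$ gives $\mathrm E\|H_{II}\|\lesssim hL$.

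With $e_j$ the coordinate vectors, define

$$\Delta(z)=\sum_{m:\,a_m\ne0}\frac{|\langle a_m,z\rangle|}{\|a_m\|},\qquad D_j^2=\Delta(o_j)^2+\sum_{i\in I\setminus j}H_{ij}^2\{\Delta(e_i)^2+\Delta(e_j)^2\}.$$

We claim that

$$\mathrm E\sum_{j\in I}D_j^2\lesssim p^2qhL.\tag{3.3}$$

For any nonnegative function $f$ of the support, $q\le1/2$ implies

$$\mathrm E\,\delta_jf(S\setminus j)=\tfrac q{1-q}\,\mathrm E(1-\delta_j)f(S)\le2q\,\mathrm Ef(S).\tag{3.4}$$

To bound the first term of $D_j^2$, let $f_{jm}(S)=(\sum_{i\in I}H_{im}H_{ij})^2/\|a_m\|^2$. For $j\in I$ we have $\langle a_m,o_j\rangle^2/\|a_m\|^2\le f_{jm}(S\setminus j)$. Let $v$ be the restriction of $a_m/\|a_m\|$ to $I$, extended by zero. Then $\sum_jf_{jm}(S)=\|Hv\|^2\le\|H_{II}\|$. Cauchy–Schwarz over $m$ and (3.4) give

$$\mathrm E\sum_I\Delta(o_j)^2\le2p^2q\,\mathrm E\|H_{II}\|.$$

For the other terms, deleting $i\ne j$ from $S$ can only increase $\Delta(e_j)$. So (3.4) gives $\mathrm E\,\delta_i\delta_j\Delta(e_j)^2\le2q\,\mathrm E\,\delta_j\Delta(e_j)^2$. Moreover,

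$$\sum_{j\in S}\Delta(e_j)^2\le p\sum_{m:\,a_m\neq0}\ \sum_{j\in S}H_{jm}^2/\|a_m\|^2\le p^2.$$

These terms therefore contribute at most $8p^2qh$, which proves (3.3).

Set

$$\Lambda=\frac{NL^2}{h\sqrt s}.$$

The indices with $D_j>\Lambda R_j$ have total mass at most $\sum_ID_j^2/\Lambda^2$. By (3.2), (3.3) and $ph\le4N$, this has mean $\lesssim\mu/L$.

Next, $\mathrm E\sum_IR_j^2\|a_j\|^2\le(8h^2+2qh)\mu\lesssim h^2\mu$. So there is $A=A(\eta)\ge1$ such that, with probability at least $1-\eta$, the indices with $\|a_j\|>Ah$ have total mass at most $\mu/4$.

Call $j\in I$ *good* if $R_j>0$, $\|a_j\|\le Ah$ and $D_j\le\Lambda R_j$. With probability at least $1-\eta-o(1)$,

$$\sum_{j\text{ good}}R_j^2\ge\mu/2,\qquad\|H_{II}\|\le hL^2,\qquad|S|\le2s.\tag{3.5}$$

From now on we fix a support that satisfies (3.5). Only $\xi$ is random.

**Step 3. The right side of (3.1), given $g_j$.** Let $j$ be good, and let $\varrho_m$ be the distance from $a_m$ to the line spanned by $a_j$. Given $g_j$, the variable $g_m$ is normal with standard deviation $\varrho_m$. For $z\perp a_j$ we have $|\langle a_m,z\rangle|\le\varrho_m\|z\|$, and

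$$\sum_m\frac{|\langle a_m,z\rangle|}{\varrho_m}\le4A\,\Delta(z)+2A\|z\|\,\Delta(e_j).\tag{3.6}$$

Indeed, the terms with $\varrho_m\ge\|a_m\|/(4A)$ contribute at most $4A\Delta(z)$. The $j$th coordinate of $a_j/\|a_j\|$ is at least $1/A$, so each remaining $m$ has $|H_{jm}|/\|a_m\|\ge1/(2A)$. There are at most $2A\Delta(e_j)$ such indices, and each contributes at most $\|z\|$.

Now let $c_m\ge0$ be constants with $\sum_mc_m/\varrho_m\lesssim U$. Uniformly in the value of $g_j$,

$$P\Big(\sum_m\frac{c_m}{|g_m|}>UL^2\ \Big|\ g_j\Big)\lesssim\frac1L.\tag{3.7}$$

To see this, note that $P(|g_m|\le x\varrho_m\mid g_j)\le x$ whenever $\varrho_m>0$. All the ratios $\varrho_m/|g_m|$ are thus below $p^2$, except with probability $1/p$. Each ratio truncated at $p^2$ has conditional mean at most $1+2L$. Markov's inequality gives (3.7).

**Step 4. Test vectors.** Call distinct $i,j\in I$ *twins* if $H_{ij}^2>h_ih_j/2$. By (3.5), one of two cases holds. In each we define a set $\mathcal G$, numbers $\pi_j$, events $E_j$ and a subspace $V\subset\mathbb R^I$.

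*Case I: the good indices without a twin have mass at least $\mu/4$.* Let $\mathcal G$ be the set of these indices. For $j\in\mathcal G$ put $z^j=(R_j^2/h_j)e_j-o_j$, which is orthogonal to $a_j$. Applying (3.1) to $\operatorname{sgn}(\beta_j)z^j$ gives

$$\frac{R_j^2}{h_j|g_j|}\le W_j:=\sum_{i\in I\setminus j}\frac{|H_{ij}|}{|g_i|}+\sum_m\frac{|\langle a_m,z^j\rangle|}{|g_m|}.\tag{3.8}$$

Since $R_j\le Ah$, we have $\|z^j\|\lesssim R_j$ and $\Delta(z^j)\lesssim D_j$. Also $R_j\Delta(e_j)\le D_j$. So the right side of (3.6) is $\lesssim D_j\lesssim h\Lambda$.

For $i\in I\setminus j$, using only the coordinates $i$ and $j$ shows that

$$\varrho_i\ge\frac{h_ih_j-H_{ij}^2}{(h_j^2+H_{ij}^2)^{1/2}}\ge\frac h6.$$

Hence $\sum_i|H_{ij}|/\varrho_i\lesssim\sqrt s\le h\Lambda$. By (3.7), $P(W_j>h\Lambda L^2\mid g_j)\lesssim1/L$.

Put $\pi_j=R_j^2/(4h^3\Lambda L^2)$. If $|g_j|\le h\pi_j$ and $W_j\le h\Lambda L^2$, then (3.8) fails. Let $E_j$ be the sure event and $V=\mathbb R^I$.

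*Case II: the good indices with a twin have mass at least $\mu/4$.* There are at least $\mu/(4A^2h^2)$ such indices. Each $j\in I$ has at most $4L^2$ twins, because $\sum_{i\in I}H_{ij}^2\le h_j\|H_{II}\|\le2h^2L^2$. A greedy choice gives a set $\mathcal G$ of good indices with $|\mathcal G|\gtrsim\mu/(h^2L^2)$, and twins $l=l(j)$ such that the pairs $\{j,l\}$ are disjoint. Define orthonormal vectors

$$z^j=\frac{H_{jl}e_j-h_je_l}{(h_j^2+H_{jl}^2)^{1/2}},\qquad n^j=\frac{h_je_j+H_{jl}e_l}{(h_j^2+H_{jl}^2)^{1/2}},$$

and put $\omega_j=\langle z^j,\xi\rangle$ and $\omega_j'=\langle n^j,\xi\rangle$. Then $z^j\perp a_j$, and both nonzero entries of $z^j$ have modulus at least $1/4$.

If $|\omega_j|>4|\omega_j'|$, then $\beta_j$ and $\beta_l$ have the signs of the entries of $\omega_jz^j$. In that case (3.1), applied to $\operatorname{sgn}(\omega_j)z^j$, gives

$$\frac1{4|g_j|}\le W_j:=\sum_m\frac{|\langle a_m,z^j\rangle|}{|g_m|}.\tag{3.9}$$

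We have $\Delta(e_j)+\Delta(e_l)\lesssim D_j/h\lesssim\Lambda$. By (3.6) and (3.7), $P(W_j>\Lambda L^2\mid g_j)\lesssim1/L$.

Put $\pi_j=1/(8h\Lambda L^2)$. If $|g_j|\le h\pi_j$ and $W_j\le\Lambda L^2$, then (3.9) fails. Let $E_j=\{|\omega_j|>K\}$, where the constant $K$ is chosen in Step 6. Let $V$ be the orthogonal complement of $\{z^j:j\in\mathcal G\}$ in $\mathbb R^I$.

*Common properties.* In both cases $\max_j\pi_j\to0$, and (3.2) gives

$$\Pi:=\sum_{j\in\mathcal G}\pi_j\gtrsim\frac{s^{5/2}}{N^2L^8}\ge L^{9/2}.\tag{3.10}$$

Let $P_V$ be the projection of $\mathbb R^S$ on $V$. The events $E_j$ are independent, have a common probability $\alpha$, and are determined by $\xi-P_V\xi$. The variable $\bar g_j=\langle a_j,\xi-P_V\xi\rangle$ is independent of $E_j$, since $z^j\perp a_j$ in Case II. Finally $h\le\|P_Va_j\|\le Ah$, because $V$ contains $e_j$ in Case I and $n^j$ in Case II.

**Step 5. Many small pilot values occur.** Call $j\in\mathcal G$ a *candidate* if $E_j$ occurs and $|g_j|\le h\pi_j$. We show that, with probability at least $1-\eta-o(1)$, there are at least $c\alpha\Pi$ candidates. Here $c>0$ depends on $\eta$ but not on $K$.

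Let $B=2A/\sqrt\eta$, and let $\mathcal G'$ consist of the $j$ for which $E_j$ occurs and $|\bar g_j|\le Bh$. By Chebyshev's inequality, $\sum\pi_j1_{E_j}\ge3\alpha\Pi/4$ with probability tending to one. The part of this sum with $|\bar g_j|>Bh$ has mean at most $\alpha\Pi A^2/B^2$. Thus $\sum_{\mathcal G'}\pi_j\ge\alpha\Pi/2$ with probability at least $1-\eta-o(1)$.

Condition on $\xi-P_V\xi$. Each $j\in\mathcal G'$ is a candidate with probability $p_j\ge4c\pi_j$, where $c=\phi(B+1)/(2A)$. The mean number of candidates is therefore $\bar n\ge2c\alpha\Pi$.

The matrix with columns $P_Va_j$, $j\in\mathcal G$, has norm at most $\|H_{II}\|\le hL^2$. Hence the conditional correlations $\rho_{jk}$ of the $g_j$ satisfy $\sum_k\rho_{jk}^2\le L^4$ for each $j$. For $\theta>0$, at most $L^4/\theta^2$ indices $k$ have $|\rho_{jk}|>\theta$. For these, the probability that $j$ and $k$ are both candidates is at most $p_j$.

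For the other pairs, the standardized intervals lie in $[-B-1,B+1]$. Comparing bivariate normal densities bounds the joint probability by $(1+\psi(\theta))p_jp_k$, where $\psi(\theta)\to0$ as $\theta\to0$. The variance of the number of candidates is thus at most

$$\psi(\theta)\bar n^2+\bar nL^4/\theta^2.$$

By (3.10), $L^4/\bar n\to0$. Apply Chebyshev's inequality, and let $N\to\infty$ and then $\theta\to0$. The number of candidates is at least $\bar n/2$ with conditional probability tending to one.

**Step 6. Conclusion.** A candidate contradicts (3.1) unless $W_j$ exceeds its bound in Step 4 or, in Case II, $|\omega_j'|\ge K/4$.

Since $P(|g_j|\le h\pi_j)\le\pi_j$, the expected number of exceptions of the first kind is $\lesssim\Pi/L$.

In Case II, $\omega_j$ is independent of $(g_j,\omega'_j)$. Given a value of $g_j$ in $[-h,h]$, the variable $\omega'_j$ is normal with mean in $[-1,1]$ and variance at most one. For $K\ge4$, the expected number of exceptions of the second kind is therefore at most $2\Phi(1-K/4)\alpha\Pi$. Choose $K$ so that $2\Phi(1-K/4)\le c\eta$.

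By Markov's inequality, there are fewer than $c\alpha\Pi$ exceptions with probability at least $1-\eta-o(1)$. Combining this with (3.5) and Step 5 gives $P(\mathcal V)\le3\eta+o(1)$. ∎

**Corollary 1.** *(Small noise and small ridge parameter). Let $p$ and $s$ be as in Theorem 1. For every sequence of designs there are numbers $\eta_N>0$, depending on the designs, such that the probability that $\mathcal R$ occurs for some $\sigma,\kappa\in[0,\eta_N]$ tends to zero.*

**Proof of Corollary 1:**

By (2.2) and $\langle u,z\rangle=\langle u,Hz\rangle$, the event $\mathcal R$ implies (3.1) with $\tilde\beta$ in place of $g$. It also implies that $X_S$ has no zero column, so $a_j\neq0$ on $S$.

Fix $N$. As $\sigma,\kappa\to0$ we have $\tilde\beta\to g$. Terms with $a_m=0$ vanish, and all other $g_m$ are almost surely nonzero. The events in the statement therefore decrease, as $\eta_N\downarrow0$, to a subset of $\mathcal V$ up to a null set. Choose $\eta_N$ so that the probability is at most $P(\mathcal V)+1/N$. ∎

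### 3.2 Sharpness of the Exponent

**Theorem 2.** *(Designs attaining the exponent). Let $\sigma=\kappa=0$, let $p=dN$ for an integer $2\le d\le N^{1/5}$, and let $1\le s\le N^{4/5}/L$. There are designs for which, with probability tending to one, $\beta$ is the unique minimizer of $F$ over $\{b:Xb=y\}$.*

**Proof of Theorem 2:**

Split the columns into $N$ blocks of size $d$, and let $B$ be the $N\times p$ block indicator matrix. Let $\Gamma$ be a standard Gaussian $N\times p$ matrix independent of $\beta$, and set

$$Y=\Gamma(I_p-B^TB/d),\qquad X=B+tY.$$

Since $YB^T=0$, we have $XX^T=dI_N+t^2YY^T$. For fixed $(\Gamma,\beta)$, as $t\to0$,

$$dg=B^TB\beta+tk+O(t^2),\qquad k=B^TY\beta+Y^TB\beta.$$

Given $\beta$, each $k_m$ is centered normal with standard deviation at most $\|\beta\|+\|B\beta\|$. Hence $\|k\|_\infty=O_p(\sqrt{sL})$.

Call a block occupied if it meets $S$. Let $O$ be the set of columns in occupied blocks, and let $E$ be the set of empty blocks. Then $|O|=o_p(N)$ and $|E|=N-o_p(N)$. In an occupied block $b$, the weights $1/|g_m|$ tend to $w_b=d/|(B\beta)_b|$ as $t\to0$.

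Define a target $v\in\mathbb R^O$ as follows.

- For $j\in S$ in block $b$, put $v_j=w_b\operatorname{sgn}(\beta_j)$.
- In a block with exactly one support index $j$, give the other columns the value $(1-\gamma)v_j$.
- In a block with several support indices, give the other columns the value zero.

Write $v^\circ$ for $v$ with its block means removed. Choose $\gamma\in(0,1)$, depending on $\beta$, so small that the singly occupied blocks contribute at most one to $\|v^\circ\|^2$.

A block with $n_b\ge2$ support indices contributes at most $n_bw_b^2$. Given $S$, these bounds are independent copies of $d^2Z^{-2}$. The expected number of such blocks is at most $s^2/(2N)$. By (F4), $\|v^\circ\|=O_p(1+ds^2/N)$.

Put $\theta'=\Gamma_{EO}(\Gamma_{EO}^T\Gamma_{EO})^{-1}v^\circ$. Its direction is uniform in $\mathbb R^E$, and by (F1) its norm is $(1+o_p(1))\|v^\circ\|/\sqrt N$. Thus $\|\theta'\|_\infty=O_p(\sqrt L\,\|v^\circ\|/N)$.

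Define $\theta\in\mathbb R^N$ to be $\theta'/t$ on $E$, and the block mean of $v$ on each occupied block. Let $u=X^T\theta$. As $t\to0$, we have $u_O\to v$. For $m$ in an empty block $b$, we have $|u_mg_m|\to|\theta_b'k_m|/d$. The maximum of these limits is

$$O_p\big(L\sqrt s/N+Ls^{5/2}/N^2\big)=o_p(1).$$

For $m\in O\setminus S$, the limit of $|u_mg_m|$ is at most $1-\gamma$.

The linear map $v\mapsto u_O$ tends to the identity as $t\to0$. For small $t$ it is invertible, so $X_O$ has full column rank. We may also perturb $v$ by a vanishing amount so that $u_j=\operatorname{sgn}(\beta_j)/|g_j|$ holds exactly on $S$. Then (2.2) holds with strict inequality off $S$, and $\beta$ is the unique minimizer.

On an event of probability $1-o(1)$, this is true for all sufficiently small $t$. Fatou's lemma gives a deterministic $t_N>0$ for which it is true with probability $1-o(1)$. Fubini's theorem then gives a deterministic $\Gamma$. ∎

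**Remark 1.** Suppose that $p$ is a multiple of $N$ between $16N\log N$ and $N^{6/5}$, and that $s=N^a$ with $0<a<1$. Theorems 1 and 2 show that $\sup_XP(\mathcal B)$ tends to one for $a<4/5$ and to zero for $a>4/5$.

## CHAPTER 4 THEORETICAL PROPERTIES FOR GAUSSIAN DESIGNS

Now $X$ has independent $\mathrm N(0,1)$ entries, $\beta$ is deterministic with $s$ nonzero entries, and $\sigma\ge0$. We allow any pilot of the form

$$\tilde\beta=X^Tv(XX^T,y),\tag{4.1}$$

with $v$ measurable and $\tilde\beta$ almost surely not a multiple of $\beta$. For $p>N$ this includes ridge regression with $\kappa$ chosen by any rule that depends only on $(XX^T,y)$, such as GCV.

Let $\bar\beta=\beta/\|\beta\|$, and let $\zeta$ be the pilot rescaled so that its component orthogonal to $\beta$ has norm $\sqrt{p-1}$. We use $\zeta$ in (2.1). Replacing $X$ by $XO$, with $O$ orthogonal and $O\beta=\beta$, preserves the law of the data and replaces $\zeta$ by $O^T\zeta$. Therefore

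$$\zeta=T\bar\beta+\sqrt{p-1}\,U,\tag{4.2}$$

where $U$ is uniform on the unit sphere of $\beta^\perp$ and independent of $T$. The variable $T$ equals $\sqrt{p-1}$ times the cotangent of the angle between the pilot and $\beta$. Put $t_j=T\bar\beta_j$, $\ell=L/\sqrt N$, and

$$\nu=\ell\sum_{j\in S}e^{-t_j^2/2},\qquad\nu'=\ell\sum_{j\in S}\frac\sigma{|\beta_j|}e^{-t_j^2/2}.$$

The sum in $\nu$ is a soft count of the true variables that the pilot cannot distinguish from zero.

### 4.1 The Selection Law

**Theorem 3.** *(Probability of correct selection). Suppose that*

$$s\to\infty,\qquad s=o(p),\qquad sL^2\big(1+\sigma^2/\beta_{\min}^2\big)=o(N),\tag{4.3}$$

*and that the pilot (4.1) satisfies $T^2/(s\log s)\to\infty$ in probability.*

1. *$P(\mathcal R)\to1$ if and only if $\nu+\nu'\to0$ in probability. Likewise, $P(\mathcal R)\to0$ if and only if $\nu+\nu'\to\infty$ in probability.*
2. *If $\nu'\to0$ in probability, then $P(\mathcal R\mid T)=2\Phi(-\nu)+o_p(1)$.*

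We prepare for the proof with two lemmas. Let $G=X_S^TX_S$ and $c_j=\operatorname{sgn}(\beta_j)/|\zeta_j|$ for $j\in S$. Let $\epsilon^\perp$ be the residual of $\epsilon$ after projection on the columns of $X_S$. Put

$$b_S=G^{-1}(X_S^Ty-\lambda c),\qquad r=\sigma\epsilon^\perp+\lambda X_SG^{-1}c.$$

By the optimality conditions, $\mathcal R$ occurs exactly when some $\lambda>0$ satisfies both

$$\operatorname{sgn}(b_S)=\operatorname{sgn}(\beta_S),\tag{4.4}$$

$$\max_{m\notin S}|\zeta_mX_m^Tr|\le\lambda.\tag{4.5}$$

**Lemma 1.** *Suppose that $s\to\infty$ and $s=o(\min(N,p))$. Let $c$ be any function of $(\zeta_S,T)$, and let $e=\zeta_{S^c}/\|\zeta_{S^c}\|$. Up to factors $1+o_p(1)$, uniformly in $\lambda$,*

$$\|r\|^2\sim\sigma^2N+\lambda^2\|c\|^2/N,\qquad\|X_{S^c}^Tr\|^2\sim p\|r\|^2,$$

$$\max_{m\notin S}|\zeta_m|\sim\sqrt{2L},\qquad\max_{m\notin S}|X_m^Tr|\sim\sqrt{2L}\,\|r\|,$$

$$\max_{m\notin S}|\zeta_mX_m^Tr|\sim L\big(\|r\|+p^{-1/2}|e^TX_{S^c}^Tr|\big).$$

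**Proof of Lemma 1:**

The first two statements follow from (F1). The second holds uniformly over the span of $X_S$ and $\epsilon$, which has dimension $s+1$ and is independent of $X_{S^c}$. By (4.2), $\|\zeta_{S^c}\|^2\sim p$.

Multiply $X_{S^c}$ on the right by an independent Haar orthogonal matrix. This preserves the law of the data and leaves $XX^T$, $y$, $\zeta_S$, $T$ and $r$ unchanged. It rotates $\zeta_{S^c}$ and all the vectors $X_{S^c}^Tr$ together, and these span at most three dimensions. We may therefore express them in a uniform frame $\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian $(p-s)\times3$ matrix and $\Gamma^T\Gamma/p\to I_3$.

The largest row norm of $\Gamma$ is $(1+o_p(1))\sqrt{2L}$. So is the largest inner product of a row with any fixed unit vector. A finite net then shows that every point of the sphere of radius $\sqrt{2L}$ is within $o_p(\sqrt L)$ of a row. The remaining statements follow from

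$$\max_{\|x\|\le1}|\langle x,a\rangle\langle x,a'\rangle|=\tfrac12\big(\|a\|\|a'\|+|\langle a,a'\rangle|\big).\qquad∎$$

Define $x_j=\ell/|\zeta_j|$ for $j\in S$, and

$$Q=\sum_Sx_j^2,\qquad Q_u=\sum_Sx_j^21\{x_j\le u\},\qquad M=\max_S\frac{\sigma x_j}{|\beta_j|}.$$

Call $j\in S$ *light* if $|t_j|\le4\sqrt{\log s}$, and *heavy* otherwise.

**Lemma 2.** *Under the conditions of Theorem 3, with probability tending to one all heavy $j$ have $x_j\le\ell$. For fixed $x,x',u>0$, up to terms $o_p(1)$,*

$$P(Q\le x\mid T)=2\Phi(-\nu/\sqrt x),\qquad P(M\le x\mid T)=\exp\big(-\sqrt{2/\pi}\,\nu'/x\big),$$

$$P(Q\le x,\,M\le x'\mid T)\ge P(Q\le x\mid T)\,P(M\le x'\mid T),\qquad P(Q_u>x\mid T)\le u\nu/x.$$

**Proof of Lemma 2:**

Since $U$ is independent of $T$, it suffices to treat deterministic sequences with $T^2/(s\log s)\to\infty$. By (F3), $\zeta_S$ is within total variation $o(1)$ of $\mathrm N(t,\,I_s-\bar\beta_S\bar\beta_S^T)$. Thus $\max_S|\zeta_j-t_j|\le2\sqrt{\log s}$ with probability tending to one, which gives the first claim. By (4.3), the heavy indices contribute $o_p(1)$ to each of $Q$, $Q_u$, $M$, $\nu$ and $\nu'$.

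The light indices satisfy $\sum\bar\beta_j^2\le16s\log s/T^2\to0$. Up to total variation $o(1)$, their $\zeta_j$ are therefore independent $\mathrm N(t_j,1)$ variables. In this model the correlation inequality is (F5), applied to the $|\zeta_j|$.

Uniformly in $t$, the density of $|\zeta_j|$ satisfies

$$\phi(z-t)+\phi(z+t)=2\phi(t)+O(\min(z^2,1)).\tag{4.6}$$

Since $\int_0^\infty(1-e^{-a/z^2})\,dz=\sqrt{\pi a}$, for fixed $\theta>0$ we obtain

$$1-\mathrm Ee^{-\theta x_j^2}=\sqrt{2\theta}\,\ell e^{-t_j^2/2}+O(\ell^2).$$

As $s\ell^2\to0$, it follows that $\mathrm Ee^{-\theta Q}=\exp(-\nu\sqrt{2\theta})+o(1)$. By (F4), $Q$ converges in law to $\nu_0^2Z^{-2}$ along any subsequence on which $\nu\to\nu_0\in[0,\infty]$. This proves the formula for $Q$.

Equation (4.6) also gives $\mathrm E\,x_j^21\{x_j\le u\}\le u\ell e^{-t_j^2/2}+O(\ell^2)$. Markov's inequality gives the bound for $Q_u$.

Finally, $u_j=\sigma\ell/(x|\beta_j|)$ is $o(s^{-1/2})$ uniformly, so $u_j|t_j|\to0$ for light $j$. Hence $P(|\zeta_j|<u_j)=2u_j\phi(t_j)(1+o(1))$ uniformly. Taking the product over $j$ gives the formula for $M$. ∎

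**Proof of Theorem 3:**

(1). Suppose $\sigma>0$ and write $\lambda=k\sigma L\sqrt N$. By Lemma 1, the left side of (4.5), divided by $\lambda$, lies between

$$(1-o_p(1))(k^{-2}+Q)^{1/2}\quad\text{and}\quad(2+o_p(1))(k^{-2}+Q)^{1/2}.\tag{4.7}$$

By (F1), $\|G^{-1}-I_s/N\|=O_p(s^{1/2}N^{-3/2})$ and $\|G^{-1}X_S^T\epsilon\|=O_p(\sqrt{s/N})$. With (4.3), this gives

$$b_j\operatorname{sgn}(\beta_j)=|\beta_j|-k\sigma x_j+o_p(\beta_{\min})(1+k\sqrt Q),\tag{4.8}$$

uniformly in $j$ and $k$.

On $\mathcal R$, (4.7) forces $Q\le1+o_p(1)$ and $k\ge1-o_p(1)$. Then (4.8) forces $M\le1+o_p(1)$. Conversely, if $Q\le1/10$ and $M\le1/8$, then $k=4$ satisfies (4.4) and (4.5), outside an event of probability $o(1)$.

When $\sigma=0$, we have $M=0$, the term $k^{-2}$ is absent, and (4.4) holds for small $\lambda$. The same conclusions follow.

Lemma 2 now gives, up to terms $o_p(1)$,

$$2\Phi(-\sqrt{10}\,\nu)\,e^{-8\sqrt{2/\pi}\,\nu'}\le P(\mathcal R\mid T)\le\min\big\{2\Phi(-\nu),\,e^{-\sqrt{2/\pi}\,\nu'}\big\}.\tag{4.9}$$

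This proves part 1.

(2). By (4.9), only the lower bound remains, and we may restrict to an event on which $\nu$ is bounded. There $Q=O_p(1)$ and $M=o_p(1)$. By (4.8), condition (4.4) holds with probability tending to one for every fixed $k$.

Put $f=\sqrt{N/p}\;G^{-1}X_S^TX_{S^c}e$. By (F1), $\|f\|\le1+o_p(1)$. By Lemma 1, the left side of (4.5), divided by $\lambda$, is at most

$$(1+o_p(1))\Big(\frac2k+\sqrt Q+\sum_Sx_j|f_j|\Big),\tag{4.10}$$

where $2/k$ is absent if $\sigma=0$.

Rotating the columns of $X_S$ while fixing $\beta_S$ rotates $f$ and leaves $T$ and $e$ unchanged. Hence the component of $f$ orthogonal to $\beta_S$ has a uniform direction, and all its coordinates are $O_p(\sqrt{\log s/s})$. Light indices have $|\bar\beta_j|\le4\sqrt{\log s}/|T|$. Therefore $f^*=\max_{j\text{ light}}|f_j|=o_p(1)$.

For fixed $u>0$, all indices with $x_j>u$ are light with probability tending to one. In that case

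$$\sum_Sx_j|f_j|\le f^*Q/u+\|f\|\sqrt{Q_u}.$$

Letting $N\to\infty$ and then $u\to0$, Lemma 2 shows that this sum is $o_p(1)$.

For any $x<1$, take $k$ large in (4.10). We obtain $P(\mathcal R\mid T)\ge P(Q\le x\mid T)-o_p(1)$. Apply Lemma 2 and let $x\uparrow1$. ∎

### 4.2 Consequences for Ridge Weights

**Corollary 2.** *(Ridge weights). Assume (4.3) and $p\ge2N$. Use a ridge pilot with any $\kappa=\kappa(XX^T,y)\in[0,\infty]$.*

1. *If $\sigma=0$, the infimum of $P(\mathcal R)$ over all $\beta$ with $s$ nonzero entries is*
$$2\Phi\big(-s\log p/\sqrt N\big)+o(1).$$
2. *If $\sigma=0$, $p/N\to\infty$, and the $s$ nonzero coefficients are independent standard normal, then*
$$P(\mathcal R)=2\Phi\big(-s^{3/2}\log p/N\big)+o(1).$$
3. *If $\beta_S=(1,a,\dots,a)$ with $0<a=o(N^{-1/2})$, then $P(\mathcal R)\to1$ if and only if $(1+\sigma/a)\,s\log p=o(\sqrt N)$.*

**Proof of Corollary 2:**

In all three cases $\sigma=o(\|\beta\|)$. By (F1), with probability tending to one the eigenvalues of $XX^T$ are of exact order $p$. For every $\kappa$, we may therefore rescale the pilot as $X^TRy$, where the eigenvalues of $R$ lie in $[c_0,1]$ for a constant $c_0>0$.

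Then $\langle\tilde\beta,\bar\beta\rangle$ is of exact order $N\|\beta\|$, and $\|\tilde\beta\|$ is of exact order $\sqrt{Np}\,\|\beta\|$. The squared cosine of their angle is at most $\|X^+X\bar\beta\|^2\le1/2+o_p(1)$. Hence $T$ is of exact order $\sqrt N$, and Theorem 3 applies along every sequence of coefficient vectors. If $p/N\to\infty$, we may take $c_0\to1$, which gives $T=(1+o_p(1))\sqrt N$.

We always have $\nu\le s\ell$. For the vector in part 3, all but one of the $t_j$ tend to zero. Then $\nu\sim s\ell$ and $\nu'\sim s\ell\sigma/a$. This proves parts 1 and 3.

For part 2, $T^2/\|\beta\|^2=(1+o_p(1))N/s$. For deterministic $w$, the variable $\ell\sum_Se^{-w\beta_j^2/2}$ has mean $s\ell/\sqrt{1+w}$, and its variance is at most $\ell$ times this mean. It is also monotone in $w$. Taking $w=(1\pm u)N/s$ and letting $u\to0$ gives $\nu=(1+o_p(1))s^{3/2}L/N+o_p(1)$. ∎

The loss comes from the smallest pilot values. Candès *et al.* (2008) guarded against such values by adding an offset to the denominator of the weights. The next result identifies a level of protection that restores the sample size of the plain LASSO.

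**Proposition 1.** *(Floored weights). For a pilot (4.1), replace $|\tilde\beta_j|$ in (2.1) by $\max\{|\tilde\beta_j|,\,2\sqrt{L/p}\,\|\tilde\beta\|\}$. Suppose that $s\to\infty$, $s=o(p)$, $N\ge(2+\eta)sL$ for a fixed $\eta>0$, and $\sigma\sqrt{(s+L)/N}=o(\beta_{\min})$. Then $P(\mathcal R)\to1$.*

**Proof of Proposition 1:**

Rescale the weights so that those at the floor equal one. By Lemma 1, with probability tending to one every null weight equals one. The vector $c$ of signed weights on $S$ is a function of $(\zeta_S,T)$, and $\|c\|^2\le s$. Lemma 1 gives

$$\max_{m\notin S}|X_m^Tr|^2\le(2+o_p(1))L\,(\sigma^2N+\lambda^2s/N).$$

This is below $\lambda^2$ for $\lambda=C_\eta\sigma\sqrt{NL}$ with $C_\eta$ large, and for every $\lambda$ if $\sigma=0$. When $\sigma>0$, (F1) gives

$$\|b_S-\beta_S\|_\infty=O_p\big(\sigma\sqrt{s/N}+\lambda/N+\lambda sN^{-3/2}\big)=o_p(\beta_{\min}).$$

When $\sigma=0$, take $\lambda$ small. In both cases the signs are correct. ∎

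## CHAPTER 5 CONCLUSION REMARKS AND FUTURE RESEARCH

### 5.1 Conclusion Remarks

Reciprocal ridge weights can cost a power of the sample size. In the noiseless, ridgeless setting with random normal coefficients, this happens on every design with $p\ge16N\log N$, and the best attainable sparsity exponent for convergence of the path is $4/5$. On standard Gaussian designs, the loss has an explicit law that holds for every ridge parameter chosen from $(XX^T,y)$, and flooring the pilot removes it.

These conclusions have limits. Theorem 1 is asymptotic, and its logarithmic factors are not optimized. Corollary 1 extends it to positive noise and ridge parameters only below a design-dependent level. The failures in Corollary 2 concern data in which the total signal dominates the noise. The results do not contradict the simulations of Pan (2016), which have $p<N$, and they do not apply to sparse pilots such as the LASSO.

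### 5.2 Future Research

Theorem 2 shows that the exponent $4/5$ is sharp for convergence of the path. We do not know whether it is also sharp for sign recovery at a positive $\lambda$. It would also be useful to extend Theorem 1 to bounded ratios $p/N$, and to obtain a selection law for correlated Gaussian designs. In linear mixed models, the corresponding question is how cancellation in a pilot estimate of the variance components limits the selection of random effects.
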